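# Learning Boolean Circuits by Counting Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz showed that layerwise gradient descent learns a tree-structured Boolean circuit exactly, provided that its influencing gates are correlated with the label. We give a short, self-contained proof of this theorem, with the original bounds on the width, step size, sample size and number of iterations. A covariance identity shows that the loss favors the correct output at every gate. A perceptron-style count then shows that training reaches this output and stops. We also correct the sign of the regularizer in the original statement, which is false as printed.

## 1 Introduction and Motivation

Training neural networks is computationally hard in the worst case (see Livni et al., 2014), so a guarantee for gradient descent must rely on some property of the data. Malach and Shalev-Shwartz (2019), henceforth MS, proposed **local correlation**: the intermediate values of the target function should be correlated with the label. They proved that under this assumption a deep network, trained one layer at a time, recovers a tree-structured circuit. Our aim is to give a simpler proof of their theorem.

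A small example shows the mechanism. Let $y=x_1x_2x_3x_4$, where the bits are independent signs with mean $\beta$. Then
$$\mathbb E[y\mid x_1,x_2]=\beta^2x_1x_2,\qquad \mathbb E[y]=\beta^4 .$$
For uniform bits, the conditional mean carries no information. For $0<|\beta|<1$, comparing it with a threshold near $\mathbb E[y]$ returns exactly $x_1x_2$, the value of the first gate. We show that every gate of the network learns to make this comparison.

The main task is to analyze gradient descent on one gate. The original proof uses eight lemmas and a corollary. It maintains a growing set of oscillating neurons, and proves by cases that the other neurons move monotonically. We avoid this bookkeeping. On a given input, every neuron whose output weight has the wrong sign stays small, while one neuron with the right sign grows whenever the gate is unsaturated. This bounds the *number* of unsaturated steps, and the pigeonhole principle finishes the argument. The only outside result we use is Hoeffding's inequality.

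The regularizer defined in MS has the opposite slope to the one used in their proof. We prove the theorem for the slope used in their proof, where a constant target has to be excluded. We also prove it for a second slope, which needs no exception. Section 4.1 shows by counterexamples that both corrections are necessary.

## 2 Related Work

**Learning circuits under local correlation.** The model and the theorems are due to MS. Their conference version (Malach and Shalev-Shwartz, 2020) also reduces the theorem to a lemma about one layer, and we know of no proof other than theirs. Our comparisons refer to the arXiv version. We keep several of their ideas: studying each two-bit input separately, the orthogonality of these inputs, a well-initialized neuron that outgrows the small ones, recovering gates up to sign, and the reduction for product distributions. Our contribution is the shorter analysis of the dynamics, together with a covariance identity that replaces their case analysis of the gradient.

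**Counting updates.** Bounding the number of updates by a bounded quantity that grows with each update is the idea of the perceptron convergence proof (Novikoff, 1962). Brutzkus and Globerson (2019) study a ReLU network on the four points of the XOR problem. They express the growth of well-initialized neurons through the number of iterations in which a point misses its margin. Our count is of the same kind. Here the truth table is arbitrary, the inputs have unequal weights and may be absent, and the output is clipped on both sides.

**Layerwise learning of hierarchical targets.** Recent guarantees cover label hierarchies (Daniely, 2026), random hierarchy models (Ren, Dandi, Krzakala and Lee, 2026) and hierarchical staircase functions (Ren, Wang and Lee, 2026). These works treat other models, and we do not use their results.

## 3 Problem Setting

Let $n=2^d$ with $d\ge1$. The target circuit is a full binary tree of depth $d$, whose leaves are the bits $x_1,\dots,x_n\in\{\pm1\}$. Each of the $n-1$ inner nodes $u$ is a *gate*, and carries a function $\gamma_u:\{\pm1\}^2\to\{\pm1\}$. Elements of $\{\pm1\}^2$ are called *patterns*. We write $z_u$ for the value of node $u$ and $X_u$ for the pattern entering gate $u$, so $z_u=\gamma_u(X_u)$. The value of the root is $h(x)$.

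Examples $(x,y)\sim\mathcal D$ satisfy $y=h(x)$, and we denote $\mu=\mathbb E[y]$. A node is *influencing* if the value of the root, viewed as a function of the values on that node's level, depends on it. We keep the two normalizations of MS: $\mu\ge0$, and every non-influencing gate is the constant $1$.

The network has the same tree structure. Each gate is replaced by a *neural gate* of width $k$,
$$g(p)=\phi\Big(\sum_{l=1}^k v_l\,\sigma(\langle w_l,p\rangle)\Big),\qquad \sigma(a)=\max(a,0),\quad \phi(a)=\max(-1,\min(a,1)).$$
At the kinks we take $\sigma'(0)=\phi'(\pm1)=0$.

Within each neural gate, all the $v_l$ and $w_l$ are initialized independently. The $v_l$ are uniform signs and are never trained. The initial $w_l\in\mathbb R^2$ satisfy
$$\|w_l\|_\infty\le\frac1{4\sqrt2\,k},\qquad \mathbb P[\langle w_l,p\rangle>0]=\frac12\quad\text{for every pattern }p.$$
The uniform distribution on this square is one example. MS state the norm bound in their theorems and use the randomness in their proof. The norm bound alone is not enough, since zero weights never move.

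Let $S$ be an i.i.d. sample from $\mathcal D$, and let $\mathbb E_S$ denote the average over $S$. For a predictor $F$ with values in $[-1,1]$, the objective is the regularized hinge loss
$$L_S(F)=\mathbb E_S\big[\max(1-yF(x),0)+\theta F(x)\big].$$
Up to an additive constant, $\theta F$ is the regularizer $\lambda|1+F|$ when $\theta=\lambda$, and $\lambda|1-F|$ when $\theta=-\lambda$.

> **Algorithm 1** (layerwise gradient descent, MS). For each level of gates, from the bottom to the root:
> 1. Initialize its neural gates, and feed them the outputs of the level below.
> 2. Let $F$ be the average of their outputs. Update their weights $T$ times by $w\leftarrow w-\eta\nabla_wL_S(F)$.
> 3. Freeze the level.
>
> Return the function $\mathcal N$ computed at the root.

## 4 Main Results

Fix $\delta,\Delta\in(0,\frac12)$. The central hypothesis is the local correlation assumption.

**Assumption 1 (LCA).** Every influencing node $u$ other than the root satisfies $|\mathbb E[z_uy]|>\mu+\Delta$.

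Both theorems use the parameters
$$k\ge\frac{\log(2nd/\delta)}{\log(4/3)},\qquad 0<\eta\le\frac1{16\sqrt2\,k},\qquad \theta\in\Big\{\mu+\frac\Delta4,\ \mu-\frac\Delta4\Big\},\tag{1}$$
where we require $\theta=\mu-\Delta/4$ if $h$ is constant. The value analyzed by MS is $\theta=\mu+\Delta/4$.

We begin with product distributions, in which the bits are jointly independent. Such a distribution is *$\Delta$-non-degenerate* if $\mathbb P[x_j=1]\in(\Delta,1-\Delta)$ for all $j$.

**Theorem 1.** *Let $\mathcal D$ be a $\Delta$-non-degenerate product distribution satisfying LCA. Run Algorithm 1 with the parameters (1) and*
$$|S|>\frac{2^{15}}{\Delta^6}\log\frac{8nd}\delta,\qquad T>\frac{24n}{\sqrt2\,\eta\Delta^3}.$$
*With probability at least $1-\delta$, the output satisfies $\mathbb P_{\mathcal D}[\mathcal N(x)\ne y]=0$.*

The product structure is needed only through the following two properties.

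**Property 1 (conditional independence).** For every gate $u$, the pattern $X_u$ is independent of $y$ given $z_u$.

**Property 2 (no rare patterns).** For every gate $u$ and pattern $p$, the probability $\mathbb P[X_u=p]$ is either zero or at least $\epsilon$.

**Lemma 2.** *A $\Delta$-non-degenerate product distribution satisfying LCA has Properties 1 and 2, with $\epsilon=\Delta^2/4$.*

These are the second and third properties of MS. Their first property implies LCA, and we need nothing more from it. So their general theorem takes the following form.

**Theorem 3.** *Let $\mathcal D$ satisfy LCA and Properties 1 and 2, with $\epsilon\in(0,\frac12)$. Run Algorithm 1 with the parameters (1) and*
$$|S|>\frac{2^{11}}{\epsilon^2\Delta^2}\log\frac{8nd}\delta,\qquad T>\frac{6n}{\sqrt2\,\eta\epsilon\Delta}.$$
*With probability at least $1-\delta$, the output satisfies $\mathbb P_{\mathcal D}[\mathcal N(x)\ne y]=0$.*

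Theorem 1 follows by substituting $\epsilon=\Delta^2/4$. We prove Theorem 3 in Appendix A and Lemma 2 in Appendix B, and outline the argument here.

On $[-1,1]$ the loss is affine in the prediction. The gates of a level therefore train independently, and each pattern $p$ pushes the output of gate $u$ with a fixed strength. In expectation, the push has the sign of $\mathbb E[y\mid X_u=p]-\theta$. By LCA, these signs form the truth table of the gate or of its negation. The counting argument shows that the neural gate ends with exactly this truth table. A negation is harmless, since the next level absorbs it.

### 4.1 The Sign of the Regularizer Matters

MS define the regularizer as $\lambda|1-F|$ with $\lambda=\mu+\Delta/4$, which gives $\theta=-\lambda$. Their gradient calculation uses the slope $+\lambda$. With the printed sign, both theorems fail.

To see this, take $n=4$ and independent bits with $\mathbb P[x_j=1]=0.4$. Let each bottom gate copy its first input and let the root be OR, so $y=\max(x_1,x_3)$. Then $\mu=0.28$ and $\mathbb E[x_1y]=\mathbb E[x_3y]=0.52$. The hypotheses hold with $\Delta=0.2$, and the printed sign gives $\theta=-0.33$.

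At both bottom gates, $\mathbb E[y\mid X_u]\ge-0.2>\theta$, so every pattern pushes toward $+1$. By equation (3) and Lemma 5 below, for large $k$, $|S|$ and $T$, both neural gates become the constant $1$ with probability close to one. The returned network is then constant, and its error is at least $0.36$.

The exception for constant targets is also necessary. If $y\equiv1$ and $\theta=\mu+\Delta/4>1$, every observed pattern pushes toward $-1$, and the network learns $-1$.

One can keep the printed regularizer by taking $\lambda=\Delta/4-\mu$. This is the case $\theta=\mu-\Delta/4$ of our theorems, which has no exception. For balanced labels it coincides with the printed statement.

## 5 Discussion

The proof separates the role of the distribution from that of the optimizer. The distribution only has to keep the conditional mean of the label away from $\theta$, on the correct side. Gradient descent then learns the resulting signs, whatever the truth table is.

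The second step relies on fan-in two, where any two patterns are equal, opposite or orthogonal. With three inputs this fails, and the updates of different patterns interfere. It would be interesting to find a counting argument for larger gates.

## References

- A. Brutzkus and A. Globerson. Why do larger models generalize better? A theoretical perspective via the XOR problem. *ICML*, 2019. arXiv:1810.03037.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- R. Livni, S. Shalev-Shwartz and O. Shamir. On the computational efficiency of training neural networks. *NeurIPS*, 2014.
- E. Malach and S. Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.
- E. Malach and S. Shalev-Shwartz. The implications of local correlation on learning some deep functions. *NeurIPS*, 2020.
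- A. B. J. Novikoff. On convergence proofs for perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- Y. Ren, Z. Wang and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

## A Proof of Theorem 3

We state two lemmas, derive the theorem from them, and then prove them. The first concerns only the distribution.

**Lemma 4.** *Under the hypotheses of Theorem 3, we have $|\theta|\le1$, and there are signs $\nu_u$, with $\nu_{\rm root}=1$, such that every gate $u$ satisfies*
$$\nu_uz_u\big(\mathbb E[y\mid X_u]-\theta\big)\ge\Delta/4\quad\text{almost surely.}$$

The second is deterministic and concerns a single neural gate. Call neuron $l$ *lucky* for a pattern $p$ and a sign $s$ if $v_l=s$ and, at initialization, $\langle w_l,p\rangle>0$.

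**Lemma 5.** *Let $\kappa>0$. Assign to each pattern a number $r_p$ with $|r_p|\le\frac1{2k}$, and suppose that initially $|\langle w_l,p\rangle|\le\frac1{2k}$ for all $l$ and $p$. Assume that whenever $r_p\ne0$, we have $|r_p|\ge\kappa$ and some neuron is lucky for $p$ and $\operatorname{sign}r_p$. Then after any $T\ge3/\kappa+2$ steps of*
$$w\leftarrow w+\frac12\sum_p r_p\nabla_wg(p),$$
*we have $g(p)=\operatorname{sign}r_p$ for every $p$ with $r_p\neq0$.*

**Proof of Theorem 3.** Take the signs from Lemma 4, and set $\nu_u=1$ at the leaves. We will show that the network computes $\tilde z_u=\nu_uz_u$ at every node. This suffices, because $\tilde z_{\rm root}=y$.

For a gate $u$ with children $u',u''$, define
$$\tilde X_u=(\tilde z_{u'},\tilde z_{u''}),\qquad s_u(p)=\nu_u\gamma_u(\nu_{u'}p_1,\nu_{u''}p_2),\qquad \rho_u(p)=\mathbb E_S\big[(y-\theta)\mathbf 1\{\tilde X_u=p\}\big].$$
Thus $\tilde z_u=s_u(\tilde X_u)$. Let $\mathcal P_u$ be the support of $\tilde X_u$. Almost surely the sample lies in the support of $\mathcal D$, so $\rho_u$ vanishes outside $\mathcal P_u$. Since $\tilde X_u$ is a fixed relabeling of $X_u$, Lemma 4 and Property 2 give
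$$s_u(p)\,\mathbb E[\rho_u(p)]\ge\epsilon\Delta/4\qquad\text{for }p\in\mathcal P_u.\tag{2}$$

*The good event.* We claim that with probability at least $1-\delta$, every gate $u$ satisfies:

- **(a)** $s_u(p)\rho_u(p)\ge3\epsilon\Delta/16$ for every $p\in\mathcal P_u$;
- **(b)** for every pattern $p$, some neuron is lucky for $p$ and $s_u(p)$.

Put $q=\delta/(2nd)\le1/8$ and $\alpha=(3/4)^k\le q$. Fix a gate and a pair $\{p,-p\}$.

By the inequality of Hoeffding (1963), an average of $N$ i.i.d. variables in an interval of length $2$ falls more than $\tau$ below its mean with probability at most $e^{-N\tau^2/2}$. The terms of $\rho_u(p)$ lie in $[-1-\theta,1-\theta]$, because $|\theta|\le1$. Taking $\tau=\epsilon\Delta/16$ and using (2), we see that (a) fails at a given pattern with probability at most $(q/4)^4$.

Each neuron is lucky for $p$ with probability $1/4$, is lucky for $-p$ with probability $1/4$, and is never lucky for both. So (b) fails on the pair with probability
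$$2\alpha-2^{-k}\le2\alpha-\alpha^3\le2q-q^3 .$$
The total failure probability of the pair is at most $2q-q^3+2(q/4)^4\le2q$. There are $2(n-1)\le nd$ choices of a gate and a pair, and the claim follows.

*Induction on the levels.* Assume (a) and (b). The leaves compute $\tilde z_u$. Consider a level with $m\le n/2$ gates, and suppose that the level below computes $\tilde z$ on the support of $\mathcal D$. Since $|F|\le1$, the hinge loss equals $1-yF$, and so
$$L_S(F)=1-\frac1m\sum_{u}\sum_p\rho_u(p)\,g_u(p).\tag{3}$$
The kink of the hinge does not affect the gradient: if $|F(x)|=1$, then all $m$ neural gates are saturated at $x$ and have zero derivative there.

By (3), gate $u$ follows the update of Lemma 5 with $r_p=2\eta\rho_u(p)/m$. We have $|r_p|\le4\eta\le\frac1{2k}$, and initially $|\langle w_l,p\rangle|\le2\|w_l\|_\infty\le\frac1{2k}$. By (a), for $p\in\mathcal P_u$ the number $r_p$ has sign $s_u(p)$ and size at least $\kappa=\frac{3\eta\epsilon\Delta}{4n}$. The lucky neurons exist by (b). Finally, since $n/(\eta\epsilon\Delta)\ge128$,
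$$\frac3\kappa+2=\frac{4n}{\eta\epsilon\Delta}+2\le\frac{6n}{\sqrt2\,\eta\epsilon\Delta}<T.$$
Lemma 5 now gives $g_u=s_u$ on $\mathcal P_u$. Hence this level also computes $\tilde z$ on the support of $\mathcal D$. ∎

**Proof of Lemma 4.** If $h$ is constant, then $h\equiv1$ and $\theta=1-\Delta/4$. Otherwise some child of the root is influencing, so LCA gives $\mu+\Delta<1=\mathbb E[z_{\rm root}\,y]$. In both cases $|\theta|\le1$, and every gate, including the root, has either $z_u\equiv1$ or $|\mathbb E[z_uy]|>\mu+\Delta$.

By Property 1, $\mathbb E[y\mid X_u]=\mathbb E[y\mid z_u]$. If $z_u\equiv1$, this equals $\mu$, and we take $\nu_u=\operatorname{sign}(\mu-\theta)$.

Otherwise the covariance $K=\mathbb E[z_uy]-\mu\,\mathbb E[z_u]$ satisfies $|K|>\Delta$. For each possible value $b$ of $z_u$, the identity $\mathbf 1\{z_u=b\}=(1+bz_u)/2$ gives
$$\mathbb E[y\mid z_u=b]-\mu=\frac{bK}{2\,\mathbb P[z_u=b]}.$$
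With $\nu_u=\operatorname{sign}K$, we get $\nu_ub\,(\mathbb E[y\mid z_u=b]-\mu)>\Delta/2$. Replacing $\mu$ by $\theta$ costs at most $\Delta/4$.

At the root, $\theta<\mu$ in the first case and $K=\operatorname{Var}(y)>0$ in the second. So $\nu_{\rm root}=1$. ∎

**Proof of Lemma 5.** Write $f(p)=\sum_lv_l\sigma(\langle w_l,p\rangle)$, so that $g=\phi\circ f$. Call a pattern $p$ *open* at a given time if $r_p\ne0$ and $|f(p)|<1$. One step adds $\frac12v_lr_p\,p$ to $w_l$ for each open $p$ with $\langle w_l,p\rangle>0$.

Fix $p$ with $r_p\ne0$, and put $s=\operatorname{sign}r_p$ and $a_l=\langle w_l,p\rangle$. We have $\langle p,p\rangle=2$, and the two patterns other than $\pm p$ are orthogonal to $p$. Therefore one step changes $a_l$ by
$$\begin{cases}v_lr_p&\text{if }a_l>0\text{ and }p\text{ is open},\\ -v_lr_{-p}&\text{if }a_l<0\text{ and }-p\text{ is open},\\ 0&\text{otherwise.}\end{cases}\tag{4}$$

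If $v_l=-s$, then $a_l$ cannot increase while it is positive, and no step changes it by more than $\frac1{2k}$. So $a_l\le\frac1{2k}$ at all times.

For a lucky neuron $l^*$, the value $a_{l^*}$ starts positive, never decreases, and gains at least $\kappa$ whenever $p$ is open. Dropping the other neurons with $v_l=s$, we get at all times
$$s\,f(p)\ge a_{l^*}-\tfrac12 .$$

This inequality has two consequences. First, $sf(p)>-1$, so $g(p)=s$ whenever $p$ is not open. Second, $p$ can be open only while $a_{l^*}<3/2$, so it is open at most $M=\lceil3/(2\kappa)\rceil$ times. The same bound holds for $-p$, trivially so if $r_{-p}=0$.

Hence at one of the times $0,1,\dots,2M$, neither $p$ nor $-p$ is open. By (4), no $a_l$ changes in that step. The values $f(p)$ and $f(-p)$ depend only on the $a_l$, so neither pattern ever opens again. Since $2M\le3/\kappa+2\le T$, we have $g(p)=s$ at time $T$. ∎

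## B Proofs of Section 4

**Proof of Lemma 2.** Fix a gate $u$. The label is a function of $z_u$ and of the bits that are not below $u$. These bits are independent of $X_u$, which gives Property 1.

Next, every node $u$ other than the root takes each of its possible values with probability at least $\Delta/2$. This is clear for leaves and for constant gates. For an influencing gate and $b\in\{\pm1\}$, LCA gives
$$\mathbb P[z_u=b]\ge\big|\mathbb E[y\,\mathbf 1\{z_u=b\}]\big|=\tfrac12\big|\mu+b\,\mathbb E[z_uy]\big|>\Delta/2 .$$
The two children of a gate depend on disjoint sets of bits, so they are independent. Thus each pattern has probability zero or at least $\Delta^2/4$, which is Property 2. ∎
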